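\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Proj}{Proj}

\title{Learning Householder Dictionaries from Noisy Data\\ with Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $n\times n$ Householder dictionary $I-2uu^\T$ from sparse random combinations of its columns, observed in Gaussian noise of level $\sigma\le1$. For every unit vector $u$, we reach Frobenius error $\eps$ in nearly linear time from
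\[
O\Big(\log\frac1\eps+\frac{\sigma^2n}{(1+c^2)\eps^2}\Big)
\]
samples, where $c=\sum_iu_i$. Without noise, this number does not depend on the dimension. We prove a matching minimax lower bound whenever $\max\{\eps,\sigma\}\ge1/n$. We then treat arbitrary products of $m$ reflections, for which the leading term is $m\sigma^2n/\eps^2$ and is again optimal.
\end{abstract}

\section{Introduction}

In orthogonal dictionary learning, one observes a noisy version $Y$ of a product $VX$, with $V\in\R^{n\times n}$ orthogonal and $X\in\R^{n\times p}$ sparse, and must find $V$. If $V$ is a product of a few Householder reflections, it is cheap to store and to apply \cite{rusu}, and one may hope to learn it from far fewer than $n$ columns.

Dash and Siripuram \cite[Theorem 1]{ds} gave a guarantee of this kind for one reflection $I-2uu^\T$. They assume that $c=\sum_iu_i$ is $\Omega(n^\alpha)$ for some $\alpha>1/4$, and that the products $u_ic$ are bounded. They then estimate $u$ to any fixed $\ell_\infty$ accuracy from $O(\log n)$ noiseless columns in $O(np)$ operations. Three features of this theorem prompt the present work.
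\begin{enumerate}
\item Its hypotheses force $\|u\|_\infty=O(n^{-\alpha})$. Two such vectors are close in $\ell_\infty$ even when they are orthogonal, so a Euclidean bound is needed to determine the dictionary.
\item It excludes most reflections, since a uniformly random unit vector has $c$ of constant order. When $c=0$, neither the mean nor the covariance of the data depends on $u$.
\item It covers neither noise nor products of reflections. Both are examined in \cite{ds} through experiments.
\end{enumerate}
We remove both hypotheses on $u$, bound the error in Frobenius norm, allow noise, and find the optimal number of columns. The method rests on applying to the data a smooth function that vanishes on the possible values of a coefficient. The randomness of $X$ then contributes a variance proportional to the current squared error, and this contribution shrinks as the estimate improves.

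\section{Problem formulation and result summary}

Let $n\ge2$, and let $\mathcal O_m$ be the set of orthogonal $n\times n$ matrices $V$ with $\rank(V-I)\le m$. These are exactly the products of at most $m$ Householder matrices \cite{uhlig}. We observe
\begin{equation}\label{model}
Y=VX+\sigma N,\qquad V\in\mathcal O_m,\quad 0\le\sigma\le1 .
\end{equation}
The coefficients follow the model of \cite{ds}. The entries of $X$ are independent copies of a variable $x$ that is $0$ with probability $1-\theta$ and otherwise uniform on $[1,2]$. The matrix $N$ is independent of $X$ and has i.i.d.\ standard Gaussian entries. Both $\theta\in(0,1)$ and $\sigma$ are known. We put $S=\{0\}\cup[1,2]$ and $\bar x=\E x=3\theta/2$.

Permuting the columns of $V$ does not change the law of $Y$. This matters even for $m=1$, because a transposition is a reflection. We therefore use the pseudometric
\[
\err(\hat V,V)=\min_{P\text{ permutation}}\|\hat V-VP\|_F .
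\]
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $e_i$ a coordinate vector, and $\one$ the all-ones vector. Scalar functions act entrywise. All constants, including those in $O(\cdot)$, depend only on $\theta$, and $C$ may change from line to line. We count operations in exact arithmetic. An evaluation of a fixed scalar function or a Gaussian draw has unit cost, and a $k\times k$ singular value decomposition costs $O(k^3)$.

Our results are as follows.
\begin{enumerate}
\item Every reflection can be learned to error $\eps$ from $O(\log(1/\eps)+\sigma^2n/((1+c^2)\eps^2))$ columns in $O(np\log n)$ operations. The cost is $O(np)$ once $|c|$ exceeds a constant (Theorem \ref{main}).
\item No estimator can use fewer columns by more than a constant factor, provided that $\max\{\eps,\sigma\}\ge1/n$ (Theorem \ref{lower}).
\item Every $V\in\mathcal O_m$ can be learned in $O(m^3np\log n)$ operations, with the optimal leading term $m\sigma^2n/\eps^2$ (Theorem \ref{general}).
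\end{enumerate}
Unlike \cite{ds}, we do not track the dependence on $\theta$. Theorems \ref{main}(b) and \ref{general}(a) exclude the single density $\theta=5/9$, at which $x$ has zero skewness.

One representation of the data is used throughout. Let $\xi=x-\bar x+\sigma\nu$ with $\nu$ an independent standard Gaussian, and set
\[
v=\E\xi^2,\qquad \kappa=\E\xi^3=\tfrac34\theta(1-\theta)(5-9\theta).
\]
By rotational invariance of the noise, each column of $Y$ has the form $y=V\bxi+\bar y$, where $\bar y=\bar xV\one$ and the entries of $\bxi$ are independent copies of $\xi$. Our algorithms maintain a \emph{state} $(W,\hat y)$, consisting of an orthogonal estimate of $V$ and an estimate of $\bar y$. They transform each new column into
\begin{equation}\label{z}
z=W^\T(y-\hat y)=B\bxi+s,\qquad B=W^\T V,\quad s=W^\T(\bar y-\hat y).
\end{equation}

\section{Prior work}

Rusu, Gonz\'alez-Prelcic and Heath \cite{rusu} learn products of reflections by alternating minimization, without a sample complexity analysis. The closest result to ours is the theorem of \cite{ds} described above, and we borrow from it the identity $\bar y=\bar x(\one-2cu)$. That paper estimates $cu$ by row averages, whose total mean squared error is of order $n/p$ even when $\sigma=0$. For binary coefficients and noiseless data, \cite{ds0,ds2} recover a reflection from two columns by an exponential-time search, and \cite{ds0} also gives an $\ell_\infty$ bound for row averages.

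General methods for complete dictionaries \cite{spielman,sun} need at least $n$ columns. For unstructured independent component analysis (ICA), Auddy and Yuan \cite{auddy} give minimax rates and an efficient estimator that attains them from order $n^2$ samples onward. Our model is also an instance of robust PCA \cite{candes}, because $(V-I)X$ has low rank. That theory requires an incoherent low-rank part, and we make no such assumption. Jung, Eldar and G\"ortz \cite{jung} applied Fano's inequality to noisy dictionary learning, and the noise terms in our lower bounds follow their approach.

Several other ingredients are known. Our update is a Newton-type step of the kind used in ICA \cite{amari,hyvarinen}. Transforming entries before a spectral step is analyzed for spiked matrices in \cite{perry}. Contraction on fresh batches is familiar in sparse coding \cite{arora}. We also use the randomized range finder of \cite{hmt} and the diagonalization of a random slice of a third-order tensor \cite{anandkumar}. What we add is the choice of nonlinearities, a subspace step that works for $p\ll n$, an initialization valid for every $V\in\mathcal O_m$, and the noiseless lower bound.

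\section{Recovery for the Householder dictionary}

In this section $V=H=I-2uu^\T$, where $\|u\|=1$ and $c=\one^\T u$.

\begin{theorem}[Householder recovery]\label{main}
There are constants $c_*\ge1$ and $C$ such that the following hold in model \eqref{model}.
\begin{enumerate}
\item[(a)] If $|c|\ge c_*$, then Algorithm \ref{alg1} takes $O(np)$ operations and returns $\hat u$ with
\[
\E\min_{\pm}\|\hat u\pm u\|^2\le C\Big(e^{-p/C}+\frac{\sigma^2n}{c^2p}\Big).
\]
\item[(b)] Let $\theta\ne5/9$ and $0<\eps\le1/2$. There is an algorithm with input $(Y,\theta,\sigma,\eps)$ that takes $O(np\log n)$ operations and returns an orthogonal $\hat V$ with the following property. For every unit vector $u$, if
\begin{equation}\label{pmain}
p\ge C\Big(\log\frac1\eps+\frac{\sigma^2n}{(1+c^2)\eps^2}\Big),
\end{equation}
then $\P(\err(\hat V,H)\le\eps)\ge0.9$.
\end{enumerate}
\end{theorem}

Here and below, estimates are stored as the identity plus a factored low-rank matrix.

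Part (a) already covers the setting of \cite{ds}. With $\sigma=0$ and $p$ a large multiple of $\log n$, it makes both the Euclidean error and the failure probability smaller than any prescribed power of $1/n$. For a fixed accuracy, a constant number of columns suffices.

\begin{theorem}[Optimality]\label{lower}
Let $n\ge C$, $\eps\le1/C$ and $0\le c_0\le\sqrt n/2$. Suppose that an estimator satisfies $\P(\err(\hat V,H)\le\eps)\ge0.9$ for every unit vector $u$ with $|\one^\T u|\ge c_0$. Then
\[
p\ge\frac1C\Big(\log\min\Big\{n,\frac1\eps\Big\}+\frac{\sigma^2n}{(1+c_0^2)\eps^2}\Big).
\]
\end{theorem}

This matches \eqref{pmain} if $\eps\ge1/n$. It also matches if $\sigma\ge1/n$, since then $\log(1/\eps)\le\log n+\sigma^2/\eps^2$. We do not claim that \eqref{pmain} is optimal in the remaining range.

The algorithms use two scalar functions, both determined by $\theta$ and $\sigma$. We call a function \emph{regular} if its derivative is bounded by $C$ and is $C$-Lipschitz.

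\begin{lemma}\label{scores}
\begin{enumerate}
\item[(a)] There is a regular $g$ with $|g(\xi)|\le C\sigma|\nu|$ such that $G(t)=\E g(\xi+t)$ satisfies $G'\ge1/C$ on all of $\R$.
\item[(b)] If $\theta\ne5/9$, there is a regular $f$ such that $f(\xi)$ has sub-Gaussian norm at most $C\sigma$ and
\[
\E f(\xi)=0,\qquad \E\,\xi f(\xi)=0,\qquad \E f'(\xi)=1/v .
\]
\end{enumerate}
\end{lemma}

Given $q$ transformed columns $z_1,\dots,z_q$ as in \eqref{z}, we \emph{recenter} by setting
\begin{equation}\label{recenter}
\hat s=G^{-1}\Big(\frac1q\sum_{j=1}^qg(z_j)\Big),\qquad \hat y\leftarrow\hat y+W\hat s .
\end{equation}
Algorithm \ref{alg1} repeats this step on growing batches. In it, $q_*$ is a sufficiently large integer constant.

\begin{algorithm}[H]
\caption{Finding $u$ when $|c|\ge c_*$}\label{alg1}
\textbf{Input:} $Y,\theta,\sigma$\qquad\textbf{Output:} $\hat u$
\begin{algorithmic}[1]
\State Set $\hat y=\bar x\one$, $\hat u=0$, $W=I$, $T=\lfloor p/(2q_*)\rfloor$
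\For{$t=1$ to $T$}
\State Recenter using $q_t=q_*+\lfloor2^{t-T-2}p\rfloor$ new columns
\State Set $\hat u=(\bar x\one-\hat y)/\|\bar x\one-\hat y\|$ (with $0/0=0$) and $W=I-2\hat u\hat u^\T$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Remark:} The coefficients are estimated by $\hat V^\T Y$ in $O(np)$ operations. If $\sigma=0$ and $\err(\hat V,H)<1/(4\sqrt n)$, every entry is in error by less than $1/2$, up to a permutation of the rows. Thresholding at $1/2$ then gives the support of $X$ exactly.

\section{Recovery for products of Householder matrices}

When $c$ is bounded, we work with correlations between coordinates as well as with the mean. This approach applies to any number of reflections, and Theorem \ref{main}(b) will be deduced from its case $m=1$.

\begin{theorem}[Products of reflections]\label{general}
Let $1\le m\le n$.
\begin{enumerate}
\item[(a)] Let $\theta\ne5/9$ and $0<\eps\le1/2$. Let $V\in\mathcal O_m$ satisfy $\|V\one-\one\|\le L$, which always holds with $L=2\sqrt n$. If
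\[
p\ge C\Big(\frac{m\sigma^2n}{\eps^2}+m\log\frac1\eps+m^{28}(1+\sigma^2n)+\log(2+L)\Big),
\]
then Algorithm \ref{alg3} takes $O(m^3np\log n)$ operations and achieves $\err(\hat V,V)\le\eps$ with probability at least $0.94$.
\item[(b)] Let $n\ge C$ and $\eps\le1/C$. An estimator that achieves $\err(\hat V,V)\le\eps$ with probability at least $0.9$ for all $V\in\mathcal O_m$ with $V\one=\one$ requires $p\ge m\sigma^2n/(C\eps^2)$.
\end{enumerate}
\end{theorem}

The last two terms in (a) pay for initialization and do not depend on $\eps$. We have not optimized the exponent $28$. The two parts give the sample complexity $\Theta(m\sigma^2n/\eps^2)$ over $\mathcal O_m$ when, for example, $\sigma^2n\ge\log n$ and $\eps\le m^{-14}/C$.

The main subroutine improves the columns of $W$ outside a set $K$ of exceptional indices. Let $D$ be the diagonal projection onto the coordinates outside $K$, and put
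\[
m'=21m,\qquad R=3(m'+|K|).
\]
For a matrix $U=UD$, we define $\Proj_K(U)$ as follows. Let $U_0$ be the rank-$m'$ truncated singular value decomposition of $U-D$. Then $\Proj_K(U)$ is an orthogonal polar factor of $D+U_0$. We choose it to act as the identity on all vectors orthogonal to the row and column spaces of $D+U_0-I$.

\begin{algorithm}[H]
\caption{One round of refinement}\label{alg2}
\textbf{Input:} state $(W,\hat y)$, set $K$, integers $\lambda\ge2$ and $q\ge\lambda^2R$\qquad\textbf{Output:} new state
\begin{algorithmic}[1]
\State Recenter using $q$ new columns, but for $i\in K$ take $\hat s_i$ to be the sample mean of the $i$th transformed coordinate
\State Transform $2q$ new columns. Let $F$ have columns $Df(z_j)$ and $Z$ have columns $z_j-z_{q+j}$, for $j\le q$. Set $M=FZ^\T/q$
\State Set $\Gamma=F$ if $q\le\lambda n$, and $\Gamma=M$ otherwise
\State Let $\Pi_0$ project onto the range of $(\Gamma\Gamma^\T)^{\lceil\log n\rceil}\Gamma\Omega$, where $\Omega$ is standard Gaussian with $2\lambda R$ columns
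\State Let $\Pi$ project onto $\mathrm{range}(\Pi_0)+\mathrm{span}\{e_i:i\in K\}$
\State Form $M'$ as in line 2 from $2q$ further columns, and set $W\leftarrow\Proj_K\big(W(D-\Pi M'^\T)\big)$
\end{algorithmic}
\end{algorithm}

We call an orthogonal matrix \emph{aligned} if all its entries larger than $0.8$ lie on the diagonal. Each row and each column contains at most one such entry, so every orthogonal matrix can be aligned by permuting its columns. The steps of the full algorithm are specified in Section \ref{sec:gen}.

\begin{algorithm}[H]
\caption{Finding $V\in\mathcal O_m$}\label{alg3}
\textbf{Input:} $Y,m,L,\theta,\sigma,\eps$\qquad\textbf{Output:} $\hat V$
\begin{algorithmic}[1]
\State Start from $(W,\hat y)=(I,\bar x\one)$ and recenter repeatedly
\State Find a set $K$ of size $O(m^2)$ that contains the rows where $V$ is far from $I$
\State Run Algorithm \ref{alg2} once, with $\lambda$ of order $m$
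\State Iterate Algorithm \ref{alg2} until the columns outside $K$ are accurate
\State Recover the columns in $K$ from third moments, align, and apply $\Proj_\emptyset$
\State Iterate Algorithm \ref{alg2} with $K=\emptyset$ to accuracy $\eps$, and return $\hat V=W$
\end{algorithmic}
\end{algorithm}

\section{Proofs and other details}

Since $\xi$ is centered and sub-Gaussian, every fixed matrix $U$ satisfies
\begin{equation}\label{mom}
(\E\|U\bxi\|^6)^{1/6}\le C\|U\|_F .
\end{equation}
For the matrix $B$ in \eqref{z}, write $b_i=B^\T e_i$ and
\[
r_i=\|b_i-e_i\|=\|Be_i-e_i\|=\|(W-V)e_i\|,\qquad\text{so that}\quad 1-B_{ii}=r_i^2/2 .
\]
When a single column $z$ is under discussion, $z_i$ denotes its $i$th entry.

\subsection{Proof of Lemma \ref{scores} and two consequences}

(a) Let $h=1-\theta$, $\varphi(t)=\sqrt{1+\max(t,0)^2}-1$ and $\Lambda=h/(\theta\varphi(h/6))$. Define
\[
g_0(t)=\min(t,0)+\Lambda\varphi(t-2)+t(1-t/h)^2\,\mathbb I(0\le t\le h).
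\]
This function is regular and vanishes on $S$. Its first two terms are nondecreasing, and the third takes values in $[0,4h/27]$. Moreover, $g_0'\ge-1/3$ everywhere and $g_0'\ge5/12$ on $(-\infty,h/6]$. The function $G_0(t)=\E g_0(x+t)$ satisfies
\[
G_0'(t)=hg_0'(t)+\theta\big(g_0(t+2)-g_0(t+1)\big).
\]
For $t\le h/6$ this is at least $5h/12-4h/27\ge h/4$. For $t\ge h/6$, convexity gives $\varphi(t)-\varphi(t-1)\ge\varphi(h/6)$, so $G_0'(t)\ge-h/3+h$. Take $g(t)=g_0(t+\bar x)$. Then $G'(t)=\E G_0'(t+\sigma\nu)\ge h/4$, and $|g(\xi)|=|g_0(x+\sigma\nu)-g_0(x)|\le C\sigma|\nu|$.

(b) For a regular $f_0$, put
\[
f_1(t)=f_0(t)-\E f_0(\xi)-\frac tv\,\E\,\xi f_0(\xi),\qquad\gamma=\E f_1'(\xi).
\]
It suffices to arrange that $|\gamma|\ge1/C$ and that $f_0(\xi)$ has sub-Gaussian norm at most $C\sigma$, for then $f=f_1/(v\gamma)$ works. The choice $f_0=g$ gives $\gamma\ge h/4-C\sigma$, which settles all $\sigma$ below a constant $\sigma_0>0$.

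For $\sigma\ge\sigma_0$, take $f_0(t)=2(1-\cos\beta t)/\beta^2$. Since $|f_0(t)-t^2|\le\beta^2t^4/12$ and $|f_0'(t)-2t|\le\beta^2|t|^3/3$, we get $\gamma=-\kappa/v+O(\beta^2)$. A small constant $\beta$ makes $|\gamma|\ge1/C$, and $|f_0|\le4/\beta^2\le C\sigma$. \qed

\begin{lemma}\label{expand}
Fix a state and let $z=B\bxi+s$. For each $i$, the estimate \eqref{recenter} and the function $f$ satisfy
\begin{align}
\E(\hat s_i-s_i)^2&\le C\Big(r_i^4+\frac{\sigma^2+r_i^2+s_i^2}{q}\Big),\label{shift}\\
\big\|\E[f(z_i)B\bxi]-(I-B)e_i\big\|&\le C(r_i^2+|s_i|).\label{newton}
\end{align}
\end{lemma}

\begin{proof}
Write $z_i=\xi_i+s_i+\Delta$, where $\Delta=a^\T\bxi$ and $a=b_i-e_i$. Then $\|a\|=r_i$ and $a_i=-r_i^2/2$. By Taylor's theorem and independence,
\[
\E g(z_i)=G(s_i)+a_i\E[g'(\xi_i+s_i)\xi_i]+O(\E\Delta^2)=G(s_i)+O(r_i^2).
\]
Also $\E g(z_i)^2\le C(\sigma^2+r_i^2+s_i^2)$. Since $G^{-1}$ is $C$-Lipschitz, \eqref{shift} follows.

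Next, $f(z_i)=f(\xi_i)+f'(\xi_i)\Delta+\rho$ with $|\rho|\le C(\Delta^2+|s_i|)$. We have $\E[f(\xi_i)\bxi]=0$. The $l$th entry of $\E[f'(\xi_i)\Delta\bxi]$ equals $a_lv\,\E f'(\xi)=a_l$ for $l\ne i$, and is $O(r_i^2)$ for $l=i$. Bessel's inequality and \eqref{mom} give $\|\E\rho\bxi\|\le(v\E\rho^2)^{1/2}\le C(r_i^2+|s_i|)$. Thus $\E[f(z_i)\bxi]$ is within $C(r_i^2+|s_i|)$ of $a$. Finally, $Ba=(I-B)e_i$.
\end{proof}

Let $\delta$ and $\delta_+$ be the values of $\|\hat y-\bar y\|$ before and after recentering. Summing \eqref{shift} and using $r_i\le2$ gives
\begin{equation}\label{center}
\E\delta_+^2\le C\Big(\|W-V\|_F^2+\frac{\sigma^2n+\delta^2}{q}\Big).
\end{equation}

\subsection{Proof of Theorem \ref{main}}

(a) Replacing $u$ by $-u$ if necessary, assume $c>0$. Let $\delta_t=\|\hat y-\bar y\|$ after round $t$, so that $\delta_0=2\bar xc$. Since $\bar x\one-\bar y=2\bar xcu$, at every $t\ge0$ we have
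\[
\|\hat u-u\|\le\frac{\delta_t}{\bar xc},\qquad\|W-H\|_F\le4\|\hat u-u\|.
\]
Both inequalities also hold when $\hat u=0$. If $c_*$ and $q_*$ are large, \eqref{center} yields
\[
\E\delta_t^2\le C\Big(\frac1{c^2}+\frac1{q_*}\Big)\E\delta_{t-1}^2+\frac{C\sigma^2n}{q_t}\le\frac14\E\delta_{t-1}^2+\frac{C\sigma^2n}{q_t}.
\]
Now $q_t\ge2^{t-T-2}p$, so $\sum_t4^{t-T}/q_t\le8/p$. Hence $\E\delta_T^2\le4^{-T}\delta_0^2+C\sigma^2n/p$, and dividing by $\bar x^2c^2$ gives the bound. The batches use $\sum_tq_t\le p$ columns, at a cost of $O(n)$ each.

(b) We use Theorem \ref{general}(a), whose proof does not rely on the present theorem. We first describe a test for the size of $c$. Compute $\hat s$ at the state $(I,\bar x\one)$ from $\lceil C'(1+\sigma^2n)\rceil$ columns. Here $\|s\|=2\bar x|c|$, and \eqref{center} gives $\E\|\hat s-s\|^2\le C(1+c^2/C')$. For a large constant $C'$, the number $\tilde c=\|\hat s\|/(2\bar x)$ therefore satisfies
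\[
\big|\tilde c-|c|\big|\le C''+|c|/2
\]
with probability at least $0.99$, where $C''$ is a constant. Suppose that this event holds.
\begin{itemize}
\item If $\tilde c\ge2c_*+C''$, then $|c|\ge c_*$. We run Algorithm \ref{alg1} on the remaining columns and return $W$.
\item Otherwise $\|H\one-\one\|=2|c|\le8(c_*+C'')$. We run Algorithm \ref{alg3} with $m=1$ and this constant value of $L$.
\end{itemize}

Choose $C_0$ so that $p_0=C_0(\log(1/\eps)+\sigma^2n/\eps^2)$ columns suffice for the test and Algorithm \ref{alg3} together. If $p\ge2p_0$, we proceed as just described. If $p<2p_0$, then \eqref{pmain} with a sufficiently large constant forces $|c|\ge c_*$, and we run Algorithm \ref{alg1} without the test.

Whenever Algorithm \ref{alg1} is run with $|c|\ge c_*$, it has at least $p/2$ new columns. By (a), \eqref{pmain} and Markov's inequality, it then achieves $\|W-H\|_F\le\eps$ with probability at least $0.99$. The total failure probability is at most $0.07$. \qed

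\subsection{Proofs of Theorem \ref{lower} and Theorem \ref{general}(b)}

We use two elementary facts. If two orthogonal matrices have all diagonal entries at least $0.9$, then their off-diagonal entries are at most $0.44$, and so
\begin{equation}\label{noperm}
\err(V,V')\ge\min\{0.4,\|V-V'\|_F\}.
\end{equation}
For reflections whose unit normals satisfy $u^\T u'\ge0$, the identity $\|H-H'\|_F^2=8(1-(u^\T u')^2)$ gives
\begin{equation}\label{uH}
2\|u-u'\|\le\|H-H'\|_F\le3\|u-u'\|.
\end{equation}
It suffices to prove each term of the lower bounds separately.

\paragraph{The noise terms.}
Let $\sigma>0$. By conditioning on $X$, the Kullback--Leibler divergence between the laws of $Y$ under $V$ and $V'$ is at most
\begin{equation}\label{kl}
\frac{p}{2\sigma^2}\Big(\mathrm{Var}(x)\|V-V'\|_F^2+\bar x^2\|(V-V')\one\|^2\Big).
\end{equation}
Put $\delta=10\eps$, and recall that the unit sphere of $\R^k$ contains a $1/2$-separated set of size at least $e^{k/C}$.

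For Theorem \ref{lower}, fix a unit vector $w_0\perp\one$ with $\|w_0\|_\infty\le2/\sqrt n$. Let $\omega$ range over such a separated set in $\{\one,w_0\}^\perp$, and put
\[
u_\omega=\frac{c_0}n\one+\sqrt{1-c_0^2/n-\delta^2}\;w_0+\delta\omega .
\]
These are unit vectors with $\one^\T u_\omega=c_0$ and $\|u_\omega\|_\infty\le0.2$. By \eqref{noperm} and \eqref{uH}, their reflections are more than $2\eps$ apart in $\err$. The estimator therefore identifies $\omega$ with probability at least $0.9$. Since \eqref{kl} is at most $Cp(1+c_0^2)\eps^2/\sigma^2$, Fano's inequality gives $p\ge\sigma^2n/(C(1+c_0^2)\eps^2)$. Taking $c_0=0$ also proves Theorem \ref{general}(b) for $m=1$.

For $m\ge2$, split $\one^\perp$ into orthogonal subspaces of dimensions $\lfloor m/2\rfloor$ and $n-1-\lfloor m/2\rfloor$. Consider the skew-symmetric matrices that annihilate $\one$ and map each subspace into the other. They have rank at most $m$ and form a space of dimension at least $mn/9$. Let $\Omega$ range over a separated set in its Frobenius unit sphere, and put $V_\Omega=\exp(\delta\Omega)$. Then $V_\Omega\in\mathcal O_m$ and $V_\Omega\one=\one$. For small $\delta$, the power series shows that $\|V_\Omega-V_{\Omega'}\|_F$ is within a factor $2$ of $\delta\|\Omega-\Omega'\|_F$. Now \eqref{noperm}, \eqref{kl} and Fano's inequality give $p\ge m\sigma^2n/(C\eps^2)$.

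\paragraph{The logarithmic term.}
The idea is that rows of $X$ without a zero leave the corresponding entries of $u$ undetermined. An estimator can add noise to its input, so we may take $\sigma=0$. Suppose that $1\le p\le c_1\log\min\{n,1/\eps\}$, where $c_1$ is a small constant. Draw $w$ uniformly from $[1,2]^n$ and put $u=w/\|w\|$. Then $\one^\T u\ge\sqrt n/2$ and $\|u\|_\infty\le2/\sqrt n$. We bound the average success probability, for which we may fix the estimator's internal randomness.

Let $d=\lfloor n\theta^p/16\rfloor$. For small $c_1$ and large $n$, we have $d\ge\sqrt n/17\ge2p+2$. By Chebyshev's inequality, with probability at least $0.9$ there are at least $d$ rows of $X$ without a zero. Let $J$ consist of the first $d$ of them. Condition on the support of $X$ and on the rows of $w$ and $X$ outside $J$. Then $(w_J,X_J)$ is uniform on $[1,2]^{d+dp}$, and
\[
Y=X-wa^\T,\qquad a=2X^\T w/\|w\|^2\in[0,4]^p .
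\]
For fixed $w$, the map $X_J\mapsto Y_J$ is affine. On each column its determinant is $1-2\|w_J\|^2/\|w\|^2\ge1/2$. So $(w_J,Y_J)$ has density at most $2^p$ and is supported in $[1,2]^d\times[-7,2]^{dp}$. Furthermore,
\[
\big(\|w\|^2/2-\|w_J\|^2\big)a=X_{J^c}^\T w_{J^c}+Y_J^\T w_J .
\]
Hence both $Y$ and $\|w\|$ are determined by $Y_J$, $Y_J^\T w_J$ and $\|w_J\|$.

Fix $Y_J$ and a $p$-dimensional subspace of $\R^d$ that contains its columns. Write $w_J=(w',w'')$ for the components in this subspace and its orthogonal complement. The estimate $\hat V$ and the norm $\|w\|$ depend only on $w'$ and $\|w''\|$. By \eqref{noperm} and \eqref{uH}, two successful values of $w_J$ that share these quantities are within $2\eps\sqrt n=t\sqrt d$ of each other, where
\[
t=2\eps\sqrt{n/d}\le C\eps\theta^{-p/2}\le1 .
\]
So, given $w'$ and $\|w''\|$, the successful $w''$ lie on a piece of a sphere inside a ball of radius $t\sqrt d$ in $\R^{d-p}$. Surface area is monotone under inclusion of convex bodies, so this piece has at most the area of the boundary of that ball.

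In every dimension, a ball of radius $\rho$ has volume at most $e^{\pi\rho^2}$, because $\int e^{-\pi\|y\|^2}dy=1$. The area above is thus at most $\sqrt d\,e^{\pi d}t^{d-p-1}$. Integrating over $\|w'\|\le2\sqrt d$ and over the radius $\|w''\|\le2\sqrt d$, we find that the successful $w_J$ have volume at most $2d\,e^{5\pi d}t^{d/2}$. Integrating over $Y_J$, the conditional success probability is at most
\[
2^p\,9^{dp}\cdot2d\,e^{5\pi d}t^{d/2}\le\big(C^p\sqrt\eps\big)^d\le\tfrac12,
\]
when $c_1$ and $\eps$ are small. The average success probability is then at most $0.6$, a contradiction. \qed

\subsection{Details on Algorithm \ref{alg2}}

In this subsection $V$ is any orthogonal matrix with $\rank(V-I)\le m'$. A state is \emph{admissible} if $\rank(W-I)\le2(m'+|K|)$. Its error is
\[
\Phi=\|(W-V)D\|_F^2+\|\hat y-\bar y\|^2 .
\]
We need two facts from linear algebra. First, $\Proj_K$ produces admissible matrices, because $\rank(D+U_0-I)\le m'+|K|$. It also satisfies
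\begin{equation}\label{proj}
\|(\Proj_K(U)-V)D\|_F\le4\|U-VD\|_F .
\end{equation}
Indeed, $(V-I)D$ has rank at most $m'$, so $\|D+U_0-VD\|_F\le2\|U-VD\|_F$. Since $U_0=U_0D$, the polar factor minimizes $\|W'D-(D+U_0)\|_F$ over orthogonal $W'$. Comparing with $W'=V$ costs another factor $2$.

Second, let $\varsigma_j$ denote the $j$th largest singular value, and let $k=\lambda R$. Conditionally on $\Gamma$, line 4 gives
\begin{equation}\label{range}
\E\|(I-\Pi_0)\Gamma\|^2\le C\varsigma_{k+1}(\Gamma)^2 .
\end{equation}
If $2k$ exceeds a dimension of $\Gamma$, the left side is zero. Otherwise put $\ell=\lceil\log n\rceil$ and $\Gamma_\ell=(\Gamma\Gamma^\T)^\ell\Gamma$. Theorem 1.1 of \cite{hmt}, with target rank and oversampling both equal to $k$, gives $\E\|(I-\Pi_0)\Gamma_\ell\|\le9\sqrt n\,\varsigma_{k+1}(\Gamma)^{2\ell+1}$. Theorem 9.2 there gives $\|(I-\Pi_0)\Gamma\|^{2\ell+1}\le\|(I-\Pi_0)\Gamma_\ell\|$. Jensen's inequality now yields \eqref{range}.

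\begin{lemma}\label{round}
Fix an admissible state with $r_i\le\tau$ for all $i\notin K$. Algorithm \ref{alg2} takes $O(nq\lambda R\log n)$ operations and returns an admissible state whose error $\Phi_+$ satisfies
\[
\E\Phi_+\le C_1\Big(\tau^2+\frac1\lambda\Big)\Phi+C_1\frac{\lambda R(\sigma^2n+|K|)}q ,
\]
where $C_1\ge1$ is a constant.
\end{lemma}

\begin{proof}
The operation count follows by keeping $W-I$, $M$, $M'$ and the projections in factored form. Let $A=D(I-B^\T)$. Then
\[
\rank A\le R,\qquad\|A\|_F^2=\sum_{i\notin K}r_i^2\le\Phi,\qquad VD=W(D-A^\T).
\]
From now on $s$ denotes the shift after line 1. By \eqref{shift},
\begin{equation}\label{snew}
\E\|s\|^2\le C\Big(\tau^2\Phi+\frac{\sigma^2n+\Phi+|K|}q\Big).
\end{equation}
Condition on line 1, and set
\[
\Psi=\Phi+\|s\|^2,\qquad\mathcal E=\tau^2\Phi+\|s\|^2+\frac\Psi\lambda+\frac{\lambda R\sigma^2n}q .
\]
By \eqref{proj} and \eqref{snew}, it suffices to prove that $\E\|M'\Pi-A\|_F^2\le C\mathcal E$.

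\emph{Mean and variance of $M$.} The columns of $Z$ are $B(\bxi_j-\bxi_{q+j})$, so \eqref{newton} gives
\begin{equation}\label{bias}
\|\E M-A\|_F^2\le C(\tau^2\Phi+\|s\|^2)\le C\mathcal E .
\end{equation}
Write $F=F_0+F_1$, where $F_0$ has columns $Df(\bxi_j)$. Entries of $F_0$ have $L^4$ norm at most $C\sigma$. Entries in row $i\notin K$ of $F_1$ have $L^4$ norm at most $C(r_i+|s_i|)$. The matrix $M$ is an average of $q$ independent terms. For a fixed projection $\Pi'$ of rank at most $3\lambda R$, Cauchy--Schwarz, \eqref{mom} and $q\ge\lambda^2R$ therefore give
\begin{equation}\label{var}
\E\|(M-\E M)\Pi'\|_F^2\le\frac{C\lambda R(\sigma^2n+\Psi)}q\le C\mathcal E .
\end{equation}

\emph{The column space of $A$.} We claim that
\begin{equation}\label{left}
\E\|(I-\Pi_0)A\|_F^2\le C\mathcal E .
\end{equation}
Let $\Pi_A$ project onto the row space of $A$. Suppose first that $q\le\lambda n$, so that $\Gamma=F$. Since $A=A\Pi_A$,
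\[
\|(I-\Pi_0)A\|_F\le\frac1q\|(I-\Pi_0)F\|\,\|Z^\T\Pi_A\|_F+\|(M-A)\Pi_A\|_F .
\]
The last term is controlled by \eqref{bias} and \eqref{var}. For the first term, use $\varsigma_{k+1}(F)\le\|F_0\|+\|F_1\|_F/\sqrt k$. The entries of $F_0$ are independent, centered and sub-Gaussian. Hence $\|F_0\|\le C\sigma(\sqrt n+\sqrt q+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{vershynin}. Together with Minkowski's inequality, this gives
\[
(\E\|F_0\|^4)^{1/2}\le C\lambda\sigma^2n,\quad(\E\|F_1\|_F^4)^{1/2}\le Cq\Psi,\quad(\E\|Z^\T\Pi_A\|_F^4)^{1/2}\le CqR .
\]
By \eqref{range} and Cauchy--Schwarz, the first term has mean square at most $C(R/q)(\lambda\sigma^2n+q\Psi/k)\le C\mathcal E$.

Suppose next that $q>\lambda n$, so that $\Gamma=M$. Write $M=A+M_0+M_1$ with $M_0=F_0Z^\T/q$. Lemma \ref{scores}(b) gives $\E M_0=0$. For unit vectors $a,a'$, the number $a^\T M_0a'$ is an average of $q$ independent centered variables of sub-exponential norm at most $C\sigma$. Bernstein's inequality and a union bound over two $1/4$-nets of size $9^n$ give
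\[
\P\Big(\|M_0\|>C\sigma\Big(\sqrt{\tfrac{n+t}q}+\tfrac{n+t}q\Big)\Big)\le2e^{-t},
\]
and so $\E\|M_0\|^2\le C\sigma^2n/q$. The matrix $M_1=F_1Z^\T/q-A$ has mean $\E M-A$. By the computation behind \eqref{var}, its total variance is at most $Cn\Psi/q\le C\Psi/\lambda$. Thus $\E\|M_1\|_F^2\le C\mathcal E$. As $k\ge2R$, Weyl's inequality gives $\varsigma_{k+1}(M)\le\|M_0\|+\|M_1\|_F/\sqrt R$. Finally, $A=(M-M_0-M_1)\Pi_A$ implies
\[
\|(I-\Pi_0)A\|_F\le\sqrt R\,\big(\|(I-\Pi_0)M\|+\|M_0\|\big)+\|M_1\|_F .
\]
With \eqref{range}, this proves \eqref{left}.

\emph{The row space of $A$.} Here we use orthogonality. We have $(I-B)B^\T=-(I-B^\T)$ and $(I-\Pi)D=I-\Pi$. Therefore
\begin{align*}
\|A(I-\Pi)\|_F&\le\|(I-\Pi)(I-B)\|_F=\|(I-\Pi)(I-B^\T)\|_F\\
&=\|(I-\Pi)A\|_F\le\|(I-\Pi_0)A\|_F .
\end{align*}
The projection $\Pi$ has rank at most $3\lambda R$ and is independent of $M'$. Applying \eqref{bias} and \eqref{var} to $M'$, and using \eqref{left}, we obtain $\E\|M'\Pi-A\|_F^2\le C\mathcal E$.
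\end{proof}

\begin{lemma}\label{iterate}
There is a constant $\eta\in(0,0.1)$ with the following property. Let $0<\delta\le1/2$, and start from an admissible state with $\Phi\le\eta^2$. Iterating Algorithm \ref{alg2} with a constant $\lambda$ reaches $\Phi\le\delta^2$ with probability at least $0.99$, and the number of columns used is at most
\[
CR\Big(\log\frac1\delta+\frac{\sigma^2n+|K|}{\delta^2}\Big).
\]
\end{lemma}

\begin{proof}
Take $\lambda=\lceil8C_1\rceil$, $\eta^2=1/(1600C_1)$ and $T=\lceil2\log_2(1/\delta)\rceil$. In round $t\le T$, use
\[
q_t=\big\lceil\lambda^2R+2^{t+1}C_1\lambda R(\sigma^2n+|K|)/\eta^2\big\rceil .
\]
The total $5\sum_tq_t$ obeys the stated bound. Let $\mathcal A_t$ be the event that $\Phi_0,\dots,\Phi_{t-1}\le200\eta^2$. On this event, Lemma \ref{round} applies in round $t$ with $\tau^2=1/(8C_1)$. So $\phi_t=\E[\Phi_t\mathbb I(\mathcal A_t)]$ satisfies
\[
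\phi_t\le\phi_{t-1}/4+2^{-t-1}\eta^2 ,
\]
and $\phi_t\le2^{-t}\eta^2$ follows by induction. By Markov's inequality, the failure probability is at most $\sum_{t=1}^T\phi_t/(200\eta^2)+\phi_T/\delta^2\le1/200+\eta^2\le0.01$.
\end{proof}

\subsection{Proof of Theorem \ref{general}(a)}\label{sec:gen}

To find $K$, we need to know that a mixture of several coefficients leaves $S$, however it is shifted. The grouping of coordinates in the next proof follows an idea of Montgomery-Smith \cite{ms}.

\begin{lemma}\label{leave}
Let $\bx$ be a column of $X$, let $b$ be a unit vector, and let $r=\min_l\|b-e_l\|$. For every $a\in\R$,
\[
\P\big(\dist(b^\T\bx+a,S)\ge r/C_2\big)\ge r/C_2 ,
\]
where $C_2$ is a constant.
\end{lemma}

\begin{proof}
Assume $|b_1|\ge|b_2|\ge\cdots$, padding with zeros if necessary, and put $\rho_j^2=\sum_{l>j}b_l^2$. Let $w=\bx-\bx'$, where $\bx'$ is an independent copy. Since $S$ has diameter $2$,
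\begin{equation}\label{diam}
2\,\P\big(\dist(b^\T\bx+a,S)\ge t\big)\ge\P(b^\T w\ge2+2t).
\end{equation}
The entries of $w$ are independent and symmetric, and they have two further properties.
\begin{enumerate}
\item[(i)] $\P(w_l\ge2-t)\ge\theta(1-\theta)t$ for $0\le t\le1$.
\item[(ii)] There is a constant $\beta\in(0,1)$ with $\P(h^\T w\ge\beta\|h\|)\ge\beta$ for every vector $h$. This is the Paley--Zygmund inequality applied to $(h^\T w)^2$.
\end{enumerate}
Fix a constant $\rho_*\le\beta/4$, small enough for Case 2 below. As $r\le2$, constant lower bounds suffice in Cases 2 and 3.

\emph{Case 1: $\rho_1\le\rho_*$ and $b_1>0$.} Here $r\le\sqrt2\rho_1$ and $b_1\ge1-\rho_1^2$. Apply (i) to $w_1$ with $t=\beta\rho_1/4$, and (ii) to the other coordinates. With probability at least $\rho_1/C$,
\[
b^\T w\ge2-2\rho_1^2-\beta\rho_1/4+\beta\rho_1\ge2+\beta\rho_1/4 .
\]
Now use \eqref{diam}.

\emph{Case 2: $\rho_1\le\rho_*$ and $b_1<0$.} Write $b^\T\bx+a=a'-x_1+\Delta$, where $a'$ is a constant and $\Delta=(b+e_1)^\T(\bx-\bar x\one)$. Then $\E\Delta^2\le C\rho_*^2$. If $a'\ge2.1$, the atom of $a'-x_1$ is at distance at least $0.1$ from $S$. Otherwise $[a'-2,a'-1]\subset(-\infty,1.1]$, and a part of this interval of length at least $0.6$ is that far from $S$. Hence
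\[
\P\big(\dist(a'-x_1,S)\ge0.1\big)\ge\min\{1-\theta,0.6\,\theta\}.
\]
For small $\rho_*$, Chebyshev's inequality makes $\P(|\Delta|>0.05)$ at most half of this.

\emph{Case 3: $\rho_1>\rho_*$.} Choose integer constants $J\ge72/(\beta\rho_*)^2$ and $j\ge8J/\rho_*^2$. If $\rho_j\le\rho_*/2$, then
\[
\Big(\sum_{l\le j}|b_l|\Big)^2\ge1-\rho_j^2+2(\rho_1^2-\rho_j^2)\ge1+\rho_*^2 .
\]
Apply (i) with $t=\rho_*^2/6$ to each of the first $j$ coordinates, with the sign of $b_l$, and use symmetry for the rest. This gives $b^\T w\ge2+\rho_*^2/3$ with probability at least $1/C$.

If instead $\rho_j>\rho_*/2$, note that $b_l^2\le\rho_*^2/(8J)$ for $l>j$. We can therefore greedily form $J$ disjoint groups of coordinates, on each of which $b$ has squared norm at least $\rho_*^2/(8J)$. Apply (ii) to each group and symmetry to the rest. With probability at least $\beta^J/2$, we get $b^\T w\ge\beta\rho_*\sqrt{J/8}\ge3$. In both situations \eqref{diam} finishes the proof.
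\end{proof}

We also need to control the effect of column permutations on rank.

\begin{lemma}\label{align}
Let $V_0\in\mathcal O_m$ and let $P$ be a permutation matrix. If an aligned orthogonal matrix $W$ satisfies $\|W-V_0P\|_F\le0.1$, then $\rank(V_0P-I)\le m'$.
\end{lemma}

\begin{proof}
The trace of $V_0$ is at least $n-2m$, so $(V_0)_{ii}>0.9$ for all but at most $20m$ indices $i$. For each such good index, the column of $W$ that approximates $V_0e_i$ has an entry above $0.8$ in row $i$. It must therefore be column $i$. Thus $P$ moves at most $20m$ indices, and $\rank(V_0P-I)\le m+20m$.
\end{proof}

We now specify and analyze the six steps of Algorithm \ref{alg3}. Each step uses new columns. Given that the earlier steps succeeded, each fails with probability at most $0.01$.

Call the true dictionary $V_0$, and let $V$ be an aligned column permutation of it. We may regard the data as generated by $V$. Lemma \ref{align} gives $\rank(V-I)\le m'$, so $\|V-I\|_F^2\le Cm$. Fix $\lambda_0=\lceil C_3m\rceil$ and $\tau=\lambda_0^{-1/2}\le1/2$, where the constant $C_3$ is chosen in Step 3.

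\paragraph{Step 1: rough centering.}
Keep $W=I$. Initially $\|\hat y-\bar y\|\le\bar xL$. Recenter $\lceil\log_2(2+L)\rceil$ times on batches of a large constant size. By \eqref{center}, each round divides the mean squared error by $4$ and adds at most $C(m+\sigma^2n)$. The mean squared error is then at most $C(m+\sigma^2n)$. One more round, on $\lceil1+\sigma^2n\rceil$ columns, reduces it to $Cm$. So $\|\hat y-\bar y\|^2\le Cm$ with probability at least $0.99$.

\paragraph{Step 2: finding $K$.}
Here $B=V$. Call row $i$ \emph{heavy} if $r_i>\tau$. There are at most $Cm/\tau^2$ heavy rows. Since $V$ is aligned, a heavy row has $\min_l\|b_i-e_l\|\ge\tau$, or equivalently $\max_lV_{il}\le1-\tau^2/2$.

We first screen the rows on $q_1=\lceil C\tau^{-1}\log(Cm/\tau^2)\rceil\le Cm$ columns. Keep row $i$ if $\dist(z_i+\bar x,S)\ge\tau/C_2$ in at least one of them. Lemma \ref{leave}, applied conditionally on the noise, shows that all heavy rows are kept with probability at least $0.999$. On the other hand,
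\[
\E\dist(z_i+\bar x,S)^2\le\E(z_i+\bar x-x_i)^2\le C(\sigma^2+r_i^2+s_i^2).
\]
By Markov's inequality, with probability at least $0.999$ the number of rows kept is at most
\[
Cq_1(\sigma^2n+m)/\tau^2\le Cm^3(1+\sigma^2n).
\]
The screening thus spares us a union bound over all $n$ rows.

Next we estimate $\chi_i=1-\sum_lV_{il}^3$ for each kept row. For three independent columns,
\[
\E\big[(z_i-z_i')^2(z_i-z_i'')\big]=\kappa(1-\chi_i),
\]
and the variable in brackets has variance at most $C$. By Chebyshev's inequality and a union bound, $Cm^5(1+\sigma^2n)$ triples estimate all these $\chi_i$ to within $\tau^2/8$ with probability at least $0.999$. Let $K$ consist of the kept rows whose estimate is at least $\tau^2/4$. We have
\[
1-\max_lV_{il}\le\chi_i\le(1-V_{ii}^3)+(1-V_{ii}^2)\le\tfrac52r_i^2 .
\]
So $K$ contains every heavy row, and every $i\in K$ has $r_i^2\ge\tau^2/20$. Consequently $d:=|K|\le Cm^2$ and $R\le Cm^2$. If $K$ is larger than this bound, the algorithm stops and returns $I$.

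\paragraph{Step 3: a first estimate outside $K$.}
The current state has $\Phi\le Cm$, with a constant independent of $C_3$, and $r_i\le\tau$ outside $K$. Run Algorithm \ref{alg2} with $\lambda=\lambda_0$. Lemma \ref{round} gives
\[
\E\Phi_+\le\frac C{C_3}+\frac{C_1\lambda_0R(\sigma^2n+d)}q .
\]
This is at most $\eta^2/100$ if we choose $C_3$ large and then $q=\lceil Cm^5(1+\sigma^2n)\rceil$. Thus $\Phi_+\le\eta^2$ with probability at least $0.99$. If $K$ is empty, go to Step 6.

\paragraph{Step 4: refining outside $K$.}
Apply Lemma \ref{iterate} with $\delta=1/(C_4d^6)$, where $C_4$ is a large constant. This uses at most $Cm^{28}(1+\sigma^2n)$ columns. Afterwards $\|s\|\le\delta$ and $\|(B-I)D\|_F=\|D(B-I)\|_F\le\delta$.

\paragraph{Step 5: the columns in $K$.}
The block $B_{KK}$ satisfies $B_{KK}B_{KK}^\T=I-B_{KK^c}B_{KK^c}^\T$. Its polar factor $Q$ therefore obeys $\|B_{KK}-Q\|_F\le\delta^2$, and $\|B-\diag(Q,I)\|_F\le2\delta$. By \eqref{mom}, we have $z_K=Q\bxi_K+\Delta$ with $(\E\|\Delta\|^3)^{1/3}\le C\delta$.

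Draw a standard Gaussian vector $\omega\in\R^d$. Let $\hat\Sigma$ be the average of $\kappa^{-1}(\omega^\T z_K)z_Kz_K^\T$ over $\lceil\delta^{-2}\rceil\le Cm^{24}$ columns. If $\Delta$ were zero, its mean given $\omega$ would be
\[
\Sigma=Q\diag(t_1,\dots,t_d)Q^\T,\qquad t_l=\omega^\T Qe_l .
\]
By H\"older's inequality and \eqref{mom}, the term $\Delta$ and the sampling error each contribute at most $C\|\omega\|d\delta$ to $\E[\|\hat\Sigma-\Sigma\|_F\mid\omega]$. The $t_l$ are independent standard Gaussians. So, with probability at least $0.99$, the numbers $0,t_1,\dots,t_d$ are pairwise at least $1/(1000d^2)$ apart, and
\[
\|\omega\|\le C\sqrt d,\qquad\|\hat\Sigma-\Sigma\|_F\le Cd^{3/2}\delta .
\]
By the Weyl and Davis--Kahan inequalities, the eigenpairs $(\hat t_l,\hat a_l)$ of $\hat\Sigma$ can be numbered so that
\[
|\hat t_l-t_l|\le Cd^{3/2}\delta,\qquad\min_\pm\|\hat a_l\pm Qe_l\|\le Cd^{7/2}\delta .
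\]
Choose the sign of $\hat a_l$ to make $\hat t_l\,\omega^\T\hat a_l$ positive. This is the correct sign, because for large $C_4$ the errors in both factors are at most $Cd^4\delta<1/(1000d^2)\le|t_l|$.

Let $\hat Q$ have these eigenvectors as its columns, in any order. For some permutation $P$,
\[
\|W\diag(\hat Q,I)-V_0P\|_F\le Cd^4\delta\le\eta/8 .
\]
Now align $W\diag(\hat Q,I)$. Only columns in $K$ need to move, because the other diagonal entries are at least $1-\tau^2/2-\delta>0.8$. By Lemma \ref{align}, the result is within $\eta/8$ of a column permutation $V'$ of $V_0$ with $\rank(V'-I)\le m'$. Apply $\Proj_\emptyset$ to it. By \eqref{proj}, the new state is admissible for $K=\emptyset$, and its error relative to $V'$ is at most $\eta^2/4+\delta^2\le\eta^2$.

\paragraph{Step 6: final refinement.}
Take $V'=V$ if Steps 4 and 5 were skipped. The unused columns are independent of $V'$ and follow model \eqref{model} with dictionary $V'$. Apply Lemma \ref{iterate} with $K=\emptyset$, $R=63m$ and target $\eps$. It uses at most $Cm(\log(1/\eps)+\sigma^2n/\eps^2)$ columns and gives $\|W-V'\|_F\le\eps$.

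Adding the six column counts gives the stated bound on $p$, and the total failure probability is at most $0.06$. Every call to Algorithm \ref{alg2} has $\lambda R\le Cm^3$. The remaining work takes $O(m^2np)$ operations, so the total cost is $O(m^3np\log n)$. \qed

\end{document}
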